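# Limits of Generalized Bayesian Forecasting for Dynamic Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Bayes dynamic adjacency spectral embedding combines a least-squares loss with random walk priors that give each node its own variance. Its posterior contracts in sample, and each sweep of its Gibbs sampler is cheap. We show that, in the worst case, the first guarantee does not extend to forecasts and the second does not extend to total running time. We study dense, well-conditioned binary networks with independent edges on $n$ nodes, where the number of time points diverges but is at most a small power of $n$. For every $\gamma<1/2$, we prove three lower bounds using two-dimensional latent positions that move by at most $n^{-\gamma}$ per step. First, second-order random walk forecasts can be inconsistent, with credible intervals that shrink to a wrong value. Second, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can sample the posterior or approximate these forecasts, even on data drawn from the model. Third, the Gibbs sampler can need $e^{cn^2}$ sweeps from its recommended initialization. For point forecasts, the exponent $1/2$ is sharp: they are consistent and easy to approximate when the steps are at most $n^{-1/2+o(1)}$.

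*Keywords:* Computational Complexity; Dynamic Networks; Forecasting; Gibbs Posterior; Posterior Inconsistency.

## 1 Introduction

A dynamic network records how the relations among a fixed set of nodes change over time. Latent space models describe such data by assigning each node a moving position in a low-dimensional space (Hoff et al., 2002; Sewell and Chen, 2015). In a dynamic random dot product graph (RDPG), each edge probability is the inner product of two positions. The positions at each time are therefore identified only up to an orthogonal transformation. This ambiguity is harmless when estimating edge probabilities, but it matters for any method that extrapolates trajectories.

Loyal (2025) introduced the generalized Bayes dynamic adjacency spectral embedding (GB-DASE), a Gibbs posterior in the sense of Bissiri et al. (2016). It uses Gaussian random walk priors of order one or two, with a half-Cauchy scale for each node. That work proves in-sample contraction for the first-order prior, defines forecasts with credible intervals, and gives a Gibbs sampler that updates the positions in time linear in the number of edges. Related contraction results are due to Xie and Xu (2020) for static RDPGs and Zhao et al. (2024) for dynamic models with common or node-specific variances. These results leave two questions open: (1) are the forecasts consistent, and (2) can the posterior be computed in polynomial time?

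Our main contribution is to answer both questions negatively in the worst case, the second under the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The examples are vanishing perturbations of a static, dense, two-block stochastic block model, observed at a slowly growing number of time points. The cause is that node-specific variances make the posterior choose its orthogonal transformations by minimizing the average *logarithm* of the nodes' roughness. It will impose a large spurious jump on a minority of nodes to remove a tiny real movement from a larger group. In one example, the second-order forecast of an edge probability that always equals $5/16$ converges to $13/16$. In another, the choice of transformations solves an NP-hard satisfiability problem. Both constructions work with steps of size $n^{-\gamma}$ for any $\gamma<1/2$, and a matching positive result shows that this exponent is sharp for point forecasts. We also prove an unconditional exponential lower bound for the published sampler.

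Several earlier works are related. Dalla Riva (2026) studies the orthogonal ambiguity as an obstacle to learning the dynamics of an RDPG. Yang et al. (2016) and Bandeira et al. (2023) show that statistically well-behaved posteriors can defeat particular classes of Markov chains. Hardness for all algorithms is known in other settings, including topic models (Sontag and Roy, 2011) and inverse problems with specially constructed priors (Gupta et al., 2024). Our reduction uses a fixed prior proposed for practice, draws the data from the RDPG model, and operates where a spectral estimator is accurate. To our knowledge, it is the first hardness result of this kind for a dynamic latent space model.

Section 2 reviews GB-DASE. Section 3 describes how its posterior chooses orthogonal transformations and gives the basic example. Sections 4 and 5 state the statistical and computational results, and Section 6 discusses their scope. All proofs are in the supplementary material.

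## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or array, and $s_{\min}$ for the smallest singular value. The orthogonal group is $\mathcal O_d$, and $\Delta z_t=z_t-z_{t-1}$.

An array $X=(x_{it})$, with $i\le n$, $t\le m$ and $x_{it}\in\mathbb R^d$, has time slices $X_t\in\mathbb R^{n\times d}$ and trajectories $x_i\in\mathbb R^{dm}$. A *frame* is a sequence $W\in\mathcal O_d^m$. It acts on arrays and trajectories by $(W\cdot X)_{it}=W_tx_{it}$.

### 2.2 Background and Motivation

We observe symmetric matrices $Y=(Y_1,\dots,Y_m)$ with zero diagonals. The entries $Y_{ij,t}$, $i<j$, are independent Bernoulli variables with means $p_{ij,t}=x_{0it}^\top x_{0jt}$. The true positions $X_0$ are also defined at time $m+1$. They belong to the class $\Theta(\kappa,\delta)$ if, for all $i,j$ and all times up to $m+1$,
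$$
\kappa\le p_{ij,t}\le1-\kappa,\qquad s_{\min}(X_{0t})\ge\kappa\sqrt n,\qquad \|\Delta x_{0it}\|\le\delta .
$$
Throughout, $d$, $\kappa$ and all hyperparameters are fixed, and
$$
n\to\infty,\qquad m\to\infty,\qquad m\le n^{1/4}. \tag{1}
$$

For $r\in\{1,2\}$, the RW($r$) prior $\Pi$ treats the nodes independently. It draws $\sigma_i$ from the standard half-Cauchy distribution, $x_{it}\sim N(0,\sigma_0^2I_d)$ for $t\le r$, and $\Delta^rx_{it}\sim N(0,\sigma_i^2I_d)$ for $t>r$. The GB-DASE posterior is
$$
\Pi(dX,d\sigma\mid Y)\propto h\{\ell(X)\}\,\Pi(dX,d\sigma),\qquad
\ell(X)=\sum_{t=1}^m\Big\{\sum_{i\ne j}(Y_{ij,t}-x_{it}^\top x_{jt})^2+\sum_i\|x_{it}\|^q\Big\}.
$$

Loyal (2025) uses several versions. The value $q=4$ gives the loss $\sum_t\|Y_t-X_tX_t^\top\|_F^2$, while the sampler in that work corresponds to $q=2$. A fixed learning rate gives $h(s)=e^{-\lambda s/4}$. A learning rate inferred under a gamma prior gives $h(s)=(b_\lambda+s/4)^{-A}$, where $A=a_\lambda+n(n+1)m/4$. Except for Theorem 4, which concerns that sampler, our results hold for all four versions.

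The prior propagates the positions as $x_{i,m+1}=\tilde x_i+\sigma_iw_i$, with independent standard Gaussian $w_i$. Here $\tilde x_i=x_{im}$ if $r=1$, and $\tilde x_i=2x_{im}-x_{i,m-1}$ if $r=2$. For $i\ne j$, the one-step forecast is
$$
\hat p_{ij}=\mathbb E(\tilde x_i^\top\tilde x_j\mid Y),
$$
and $I_{ij}$ denotes the equal-tailed 95% credible interval for $x_{i,m+1}^\top x_{j,m+1}$. We measure forecast error by
$$
\mathrm{MSE}=n^{-2}\sum_{i\neq j}(\hat p_{ij}-p_{ij,m+1})^2 .
$$
As a benchmark, the adjacency spectral embedding (ASE) of the last network minimizes $\|Y_m-X_mX_m^\top\|_F$. Its inner products forecast with mean squared error $O_P(n^{-1}+\delta^2)$. Consistent forecasting is thus easy whenever $\delta\to0$.

## 3 Frame Selection by the Generalized Posterior

### 3.1 A Logarithmic Roughness Criterion

The loss is invariant under every frame, so the prior decides among frames. Define the roughness of a trajectory, the noise level, and the average log-roughness by
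$$
N(x_i)=\Big(\sum_{t=r+1}^m\|\Delta^rx_{it}\|^2\Big)^{1/2},\qquad \zeta=\sqrt{m/n},\qquad
H(X)=\frac1n\sum_{i=1}^n\log\Big\{1+\frac{N(x_i)}{\zeta}\Big\}.
$$
Let $\rho(X)=\min_W\|X-W\cdot X_0\|_F$, and call a minimizer the *frame of* $X$. Put
$$
H_*=\min_WH(W\cdot X_0),\qquad \eta=\log\log n+(\log n)/m=o(\log n).
$$

**Proposition 1.** *Assume (1) and $X_0\in\Theta(\kappa,\delta)$. There is a constant $C$ such that, with probability tending to one, the posterior gives mass at least $1-2e^{-nm}$ to the set $\mathcal G$ of arrays satisfying*
$$
\rho(X)^2\le Cm\log n,\qquad H(X)\le H_*+C\eta .
$$
*The frame $W$ of every $X\in\mathcal G$ satisfies $H(W\cdot X_0)\le H_*+O(\eta)$.*

The first inequality is in-sample contraction. The last statement identifies the frame. Procrustes alignment minimizes a sum of squared movements and so is dominated by large movements. Under $H$, a jump of size $n^{-\gamma}$ with $\gamma<1/2$ can cost a constant fraction of what a jump of size one costs.

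### 3.2 A Perturbed Two-Block Model

For a scalar sequence $y$, let $x[y]$ be the planar trajectory with positions $(1/2,y_t)^\top$.

**Example 1.** Fix $\gamma\in(1/4,1/2)$, and let $m\to\infty$ with $m\le n^{1/2-\gamma}$. Put $a=n^{-\gamma}/2$ and $\alpha=(1-2\gamma)/12$. Every node has a trajectory $x[y]$ of one of three kinds.

- A *minority* $\mathcal M$ of $\lfloor\alpha n\rfloor$ nodes has $y\equiv1/4$.
- There are $\lfloor n/3\rfloor$ *moving nodes*, with $y_t=a$ for $t<m$ and $y_m=y_{m+1}=-a$.
- The remaining *axis nodes* have $y\equiv0$.

This array lies in $\Theta(\kappa,n^{-\gamma})$ for some $\kappa=\kappa(\gamma)>0$. A common rotation by $\pi/4$ places it in the positive quadrant without changing the law of the data. When $m=\lceil\log n\rceil$, it meets the conditions on $m$ and on the latent positions in Theorem 1 of Loyal (2025).

Reflecting the second coordinate at time $m$ makes the moving nodes static and leaves the axis nodes unchanged. It also gives each minority node a jump of length $1/2$. We show that the posterior prefers this reflection.

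## 4 Theoretical Limits of Forecasting

**Theorem 1.** *Consider Example 1 with the RW(2) prior, so that $p_{ij,t}=5/16$ for all $i,j\in\mathcal M$ and all $t\le m+1$. With probability tending to one, for all but $o(n^2)$ pairs in $\mathcal M$, the forecast $\hat p_{ij}$ and both endpoints of $I_{ij}$ equal $13/16+o(1)$. In particular, $\mathrm{MSE}\ge\alpha^2/4-o(1)$ with probability tending to one.*

The posterior thus recovers the observed edge probabilities, yet gives a confident and wrong forecast for nodes that never move. Because the classes $\Theta(\kappa,\delta)$ are nested in $\delta$, inconsistency occurs for every step-size exponent below $1/2$. The next result shows that the exponent cannot be raised and that the node-specific scales are responsible.

**Theorem 2.** *Assume (1), and fix any $d\ge1$, $\kappa>0$ and $r\in\{1,2\}$. Then $\mathrm{MSE}\to0$ in probability, uniformly over $\Theta(\kappa,\delta)$, in each of the following cases.*

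*(a) The step size satisfies $\delta\le n^{-1/2+o(1)}$.*

*(b) The prior is changed so that all nodes share one half-Cauchy scale, and $\delta\le n^{-\gamma}$ and $m\le n^{\gamma/2}$ for a fixed $\gamma\in(0,1/2)$.*

## 5 Computational Lower Bounds

We first give a lower bound for all algorithms. Its hard instances are also vanishing perturbations of a static two-block model.

**Theorem 3.** *Let $d=2$, and fix $\gamma<1/2$ and $\epsilon>0$. There are $\kappa,c>0$ with the following property. Suppose a randomized polynomial-time algorithm with input $Y$ performs one of the tasks below with probability at least $3/4$, for all large $n$, all $\log n\le m\le n^\epsilon$, and all $X_0\in\Theta(\kappa,n^{-\gamma})$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(a) For $r=1$ or $r=2$, output an array $X'$ such that $\|X'-X\|_F\le1$ under some coupling, given $Y$, with a posterior draw $X$.*

*(b) For $r=2$, output numbers $p'_{ij}$ with $n^{-2}\sum_{i\ne j}(p'_{ij}-\hat p_{ij})^2\le c$.*

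*(c) For $r=1$, output the length of $I_{ij}$ within a factor $n^{1/5}$, for all but $cn^2$ ordered pairs.*

The success probability includes the randomness of $Y$, so the algorithm may fail on atypical networks. In task (c), the intervals depend only on $X_mX_m^\top$ and the scales $\sigma_i$. Aligning the posterior draws afterwards therefore does not remove the difficulty. In contrast, under the conditions of Theorem 2(a), the ASE of the last network solves task (b). The exponent $1/2$ is thus also the threshold for computing the point forecast, provided $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Our last result needs no complexity assumption. Algorithm 1 of Loyal (2025) targets the posterior with $q=2$ and an inferred learning rate. A sweep draws each trajectory, then each $\sigma_i^2$ and its auxiliary variable $\nu_i$, and then $\lambda$, from their full conditionals. The recommended initialization has four parts:

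- the ASE of each network, aligned sequentially by orthogonal Procrustes transformations;
- $\sigma_i^2=\sum_t\|\Delta x_{it}\|^2/\{(m-1)d\}$, which we assume positive so that the sampler is defined;
- $\nu_i=1$;
- $\lambda$ equal to the reciprocal of the sample variance of the edge variables.

Define the *orientation* of an array as $\omega(X)=\operatorname{sign}\det(X_m^\top X_{m-1})$.

**Theorem 4.** *Consider Example 1 with $r\in\{1,2\}$, and run this sampler from this initialization. There is $c>0$ such that, with probability tending to one, every iterate in the first $e^{cn^2}$ sweeps has $\omega(X)=1$, while $\Pi\{\omega(X)=1\mid Y\}\le2e^{-nm}$.*

Theorem 4 includes the regime $m\asymp\log n$ covered by the existing contraction theory. It also shows that, in Example 1, the sampler does not reach the region responsible for Theorem 1 in any feasible time. Good performance of this sampler in simulations therefore need not reflect the posterior it targets.

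## 6 Discussion

Node-specific variances allow a prior to adapt to nodes of different speeds. With an orthogonally invariant loss, they also impose a logarithmic alignment criterion, which can favor a misleading frame and can be hard to optimize. A common scale restores consistency of the point forecast under the conditions of Theorem 2(b).

Our results are asymptotic and worst-case, and the constant $\kappa$ in the examples tends to zero as $\gamma\to1/2$. They concern the predictive distribution as defined by Loyal (2025). Extrapolating draws after aligning them across time gives a different forecast, to which Theorem 1 does not apply. Theorem 2 concerns point forecasts only. We leave open the coverage of intervals and the complexity of sampling under its conditions, as well as hardness for all algorithms when $m=O(\log n)$.

## References

Bandeira, A. S., Maillard, A., Nickl, R., and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Philosophical Transactions of the Royal Society A*, 381.

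Bissiri, P. G., Holmes, C. C., and Walker, S. G. (2016). A general framework for updating belief distributions. *Journal of the Royal Statistical Society B*, 78.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2.

Dalla Riva, G. V. (2026). Random dot product graphs as dynamical systems: Limitations and opportunities. arXiv:2603.05703.

Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48.

Hoff, P. D., Raftery, A. E., and Handcock, M. S. (2002). Latent space approaches to social network analysis. *Journal of the American Statistical Association*, 97.

Loyal, J. D. (2025). Generalized Bayesian inference for dynamic random dot product graphs. arXiv:2509.19748.

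Sewell, D. K. and Chen, Y. (2015). Latent space models for dynamic networks. *Journal of the American Statistical Association*, 110.

Sontag, D. and Roy, D. M. (2011). Complexity of inference in latent Dirichlet allocation. *Advances in Neural Information Processing Systems*, 24.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *International Conference on Machine Learning*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT*, 13.

Xie, F. and Xu, Y. (2020). Optimal Bayesian estimation for random dot product graphs. *Biometrika*, 107.

Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics*, 44.

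Zhao, P., Bhattacharya, A., Pati, D., and Mallick, B. K. (2024). Structured optimal variational inference for dynamic latent space models. *Journal of Machine Learning Research*, 25.

---

# Supplementary Material

## A Proofs of Proposition 1 and Theorems 1–3

### A.1 Additional Notation

Positive constants $c,C$ depend only on the fixed parameters and may change between occurrences. All statements are for large $n$. Put $D=d(m-r)$ and $\ell_0=\ell(X_0)$, so that $\kappa^2n(n-1)m\le\ell_0\le n^2m$. The roughness $N$ is a seminorm with $N(z)\le2\|\Delta z\|\le4\|z\|$. Define
$$
\mathcal B(W)=\Big\{X:\max_i\|x_i-W\cdot x_{0i}\|\le\zeta\Big\}.
$$

Let $E_t=Y_t-\mathbb EY_t$ and $\mathcal E=\{\max_t\|E_t\|\le C\sqrt n\}$. For a suitable absolute constant, $\mathbb P(\mathcal E)\ge1-4me^{-n}$ (Vershynin, 2018, Corollary 4.4.8). We work on $\mathcal E$ throughout. All error terms are uniform over $Y\in\mathcal E$ and over the true arrays considered.

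We use two published matrix inequalities. For $Z,Z_0\in\mathbb R^{n\times d}$, Lemma 5.4 of Tu et al. (2016) gives
$$
\min_{O\in\mathcal O_d}\|Z-Z_0O\|_F^2\le\frac{\|ZZ^\top-Z_0Z_0^\top\|_F^2}{2(\sqrt2-1)s_{\min}(Z_0)^2}. \tag{S.1}
$$
For matrices $P,Q$ of equal rank, the pseudo-inverses satisfy (Wedin, 1973)
$$
\|P^+-Q^+\|_F\le3\|P^+\|\,\|Q^+\|\,\|P-Q\|_F. \tag{S.2}
$$

### A.2 Preliminary Lemmas

**Lemma S.1.** *Every $X$ satisfies $\ell(X)\ge\ell_0+cn\min\{\rho(X)^2,n\}-Cnm$. For every frame $W$, every $X\in\mathcal B(W)$ satisfies $\ell(X)\le\ell_0+Cnm$.*

*Proof.* Let $F_t$ be $X_tX_t^\top-X_{0t}X_{0t}^\top$ with its diagonal set to zero. For a uniformly random set of nodes $S$, the standard decoupling identity gives
$$
\langle E_t,F_t\rangle=4\,\mathbb E_S\langle (E_t)_{S,S^c},(F_t)_{S,S^c}\rangle .
$$
The block $(F_t)_{S,S^c}$ has rank at most $2d$, so $|\langle E_t,F_t\rangle|\le C\sqrt n\|F_t\|_F$. The off-diagonal contribution of time $t$ to $\ell(X)-\ell_0$ is $\|F_t\|_F^2-2\langle E_t,F_t\rangle$. It therefore lies between $\|F_t\|_F^2/2-Cn$ and $2\|F_t\|_F^2+Cn$.

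On $\mathcal B(W)$, we have $\|x_{it}\|\le2$ and $\sum_t\|F_t\|_F^2\le9n\|X-W\cdot X_0\|_F^2\le9nm$. This proves the upper bound.

The diagonal terms contribute at least $-nm$ to $\ell(X)-\ell_0$. By (S.1), the lower bound follows once we show that
$$
\|F_t\|_F\le\kappa^2n/8\quad\Longrightarrow\quad\|X_tX_t^\top-X_{0t}X_{0t}^\top\|_F\le C\|F_t\|_F .
$$
Partition the nodes into three sets such that each corresponding submatrix of $X_{0t}$ has smallest singular value at least $\kappa\sqrt n/2$. Such a partition exists: under a random partition, each $d\times d$ Gram matrix has mean $X_{0t}^\top X_{0t}/3$ and entries of variance at most $n$.

Let $P_{jk}$ and $P^0_{jk}$ be the blocks of $X_tX_t^\top$ and $X_{0t}X_{0t}^\top$. For $j\ne k$, we have $\|P_{jk}-P^0_{jk}\|_F\le\|F_t\|_F$. Both blocks thus have rank $d$, norm at most $2n$, and $d$-th singular value at least $\kappa^2n/8$. In particular, all three submatrices of $X_t$ have full column rank, which gives
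$$
P_{11}=P_{12}P_{32}^+P_{31}.
$$
The same identity holds for $P^0$. By (S.2), $\|P_{11}-P_{11}^0\|_F\le C\|F_t\|_F$. The other two diagonal blocks are handled identically. ∎

**Lemma S.2.** *Let $\delta=o(1)$ and $c_0=\kappa^2/8$. If $\|X-W\cdot X_0\|_F\le c_0\sqrt n$, then $s_{\min}(X_m^\top X_{m-1})\ge\kappa^2n/2$ and $\omega(X)=\det W_m\det W_{m-1}$.*

*Proof.* The matrix $W_mX_{0m}^\top X_{0m}W_{m-1}^\top$ has smallest singular value at least $\kappa^2n$. It differs from $X_m^\top X_{m-1}$ by at most $(3c_0+\delta)n\le\kappa^2n/2$ in spectral norm. This gives the first claim. No matrix on the segment between the two is singular, which gives the second. ∎

The next lemma is for $d=2$. For a frame $W$, put $\varepsilon_t=\det W_t$, and say that $W$ *flips at* $t$ if $\varepsilon_t\ne\varepsilon_{t-1}$. Let $T=N(W\cdot x[0])$ be the roughness that $W$ gives to an axis node.

**Lemma S.3.** *(a) Suppose $t\ge3$, $|y_t|=|y_{t-1}|=\max_s|y_s|=b$, and $\varepsilon_ty_t\ne\varepsilon_{t-1}y_{t-1}$. If $T\le\min(b/2,1/64)$, then $N(W\cdot x[y])\ge b$.*

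*(b) Let $v=(1/2,1/4)^\top$ and $T=o(1)$. Then $\|2W_mv-W_{m-1}v\|^2$ equals $13/16+o(1)$ if $W$ flips at $m$, and $5/16+o(1)$ otherwise.*

*(c) If $T\le1$ and $W$ flips at most twice, then $N(W\cdot x[1/4])\le C$.*

*Proof.* Let $f_t$ be the first column of $W_t$, and let $g_t$ be its rotation by $\pi/2$. With $z_t=\varepsilon_ty_t$,
$$
(W\cdot x[y])_t=f_t/2+z_tg_t,\qquad N(f)=N(g)=2T .
$$
If $T\le1$, then $\|\Delta f_t\|=\|\Delta g_t\|\le2\sqrt T$. This is immediate for $r=1$. For $r=2$, it follows from the identity for unit vectors
$$
\|\Delta f_t\|^2+\|\Delta f_{t-1}\|^2=-2f_{t-1}^\top\Delta^2f_t .
$$

In (a), $z_t=-z_{t-1}$ and $|z_{t-2}|\le b$, so $|\Delta^rz_t|\ge2b$. Also, $\|\Delta^r(zg)_t-(\Delta^rz_t)g_{t-1}\|\le4b\sqrt T$. Hence $N(W\cdot x[y])\ge(2-4\sqrt T)b-T\ge b$.

Part (b) follows from
$$
2W_mv-W_{m-1}v=f_m/2+(2\varepsilon_m-\varepsilon_{m-1})g_m/4+O(\sqrt T).
$$
In (c), the $r$-th difference at time $t$ has norm at most $\|\Delta^rf_t\|$ unless it involves a flip. At most four differences involve a flip, and each is bounded. ∎

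### A.3 Prior Support

**Lemma S.4.** *For every frame $W$,*
$$
\Pi\{\mathcal B(W)\}\ge\exp[-nD\{H(W\cdot X_0)+C\eta\}].
$$
*For each fixed $C_1$ there is $C$ such that, for all $u$,*
$$
\Pi\{\rho(X)^2\le C_1m\log n,\ H(X)\ge u\}\le\exp\{-nD(u-C\eta)\}.
$$
*Under the common-scale prior, both bounds hold with $H$ replaced by $\bar H=\log(1+\bar N/\zeta)$, where $\bar N(X)^2=n^{-1}\sum_iN(x_i)^2$.*

*Proof.* Given $\sigma_i$, the density of $x_i$ is the product of $r$ fixed Gaussian densities and
$$
(2\pi\sigma_i^2)^{-D/2}\exp\{-N(x_i)^2/(2\sigma_i^2)\}. \tag{S.3}
$$

*Lower bound.* Let $z=W\cdot x_{0i}$ and $s=\{N(z)+4\zeta\}/\sqrt D$. Then $cn^{-1/2}\le s\le C$, so $\Pi(s\le\sigma_i\le2s)\ge cn^{-1/2}$. On the ball $\|x_i-z\|\le\zeta$, we have $N(x_i)\le s\sqrt D$. The marginal density there is thus at least $cn^{-1/2}(Cs)^{-D}$. The ball has volume at least $(dn)^{-dm/2}$, so its prior mass is at least
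$$
n^{-C}e^{-Cm}\{1+N(z)/\zeta\}^{-D}.
$$
Multiplying over the nodes proves the first bound.

*Upper bound.* Split the event according to the integers $j_i$ defined by $2^{j_i}\le1+N(x_i)/\zeta<2^{j_i+1}$. Since $0\le j_i\le C\log n$, there are at most $(C\log n)^n$ choices. An $n^{-1/2}$-net of $\mathcal O_d$ provides a set of at most $n^{Cm}$ frames, one of which satisfies $\|X-W\cdot X_0\|_F^2\le Cm\log n$.

Fix the integers and such a frame, and let $S=\{i:j_i\ge1\}$. For $i\in S$, we have $N(x_i)\ge2^{j_i-1}\zeta$. Maximizing (S.3) over $\sigma_i$ bounds the marginal density of $x_i$ by
$$
C\{D/N(x_i)^2\}^{D/2}\le(C\sqrt n\,2^{-j_i})^D .
$$
The trajectories indexed by $S$ lie in a ball of dimension $|S|dm$ and squared radius $Cm\log n$. Its volume is at most $(C\log n/|S|)^{|S|dm/2}$. Integrating out the other nodes, the prior mass of this piece is at most
$$
2^{-D\sum_ij_i}\,(Cn\log n/|S|)^{|S|dm/2}\le2^{-D\sum_ij_i}\,e^{Cnm\log\log n},
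$$
where we used $(n/|S|)^{|S|}\le e^n$. The final bound also holds if $S$ is empty. Since $\sum_ij_i\log2\ge n(u-\log2)$, a union bound completes the proof.

*Common scale.* The product of (S.3) over the nodes is $(2\pi\sigma^2)^{-nD/2}\exp\{-n\bar N^2/(2\sigma^2)\}$. For the lower bound, use the single value $s=\{\bar N(W\cdot X_0)+4\zeta\}/\sqrt D$. For the upper bound, use one dyadic level $j$ for $1+\bar N/\zeta$. If $j\ge1$, the joint density is at most $(C\sqrt n\,2^{-j})^{nD}$, and the volume bound applies with $S$ containing all nodes. ∎

### A.4 Proofs of the Main Results

**Proof of Proposition 1.** We bound the posterior numerator and denominator separately, as in Xie and Xu (2020) and Loyal (2025). Excluding a set through its relative prior mass is the device used for lower bounds by Castillo (2008).

For both choices of $h$, we have $c\le-(\log h)'\le C$ on $[\ell_0/2,3n^2m]$. Let $W_*$ attain $H_*$, and note that $H_*\le C\log n$. By Lemmas S.1 and S.4, the normalizing constant is at least
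$$
h(\ell_0+Cnm)\exp\{-nD(H_*+C\eta)\}\ge h(\ell_0)e^{-Cnm\log n}. \tag{S.4}
$$
Consequently,
$$
\Pi(\ell>\ell_0+s\mid Y)\le\exp(-cs+Cnm\log n)\qquad(0\le s\le n^2m). \tag{S.5}
$$
Take $s$ to be a large multiple of $nm\log n$. Since $m\log n=o(n)$, Lemma S.1 gives $\rho(X)^2\le C_1m\log n$ outside a set of posterior mass at most $e^{-nm}$.

Lemma S.1 also gives $\ell\ge\ell_0-Cnm$ everywhere. The left side of (S.4) and Lemma S.4 then yield
$$
\Pi\{\rho^2\le C_1m\log n,\ H\ge H_*+C_2\eta\mid Y\}\le\exp\{Cnm-nD(C_2-C)\eta\}\le e^{-nm}
$$
for large $C_2$. This proves the bound for $\mathcal G$.

Now let $X\in\mathcal G$ have frame $W$. Call node $i$ *regular* if $\|x_i-W\cdot x_{0i}\|\le\zeta\log n$. Since $\rho(X)^2\le Cn\zeta^2\log n$, at most $Cn/\log n$ nodes are irregular, and they contribute $O(1)$ to $H(W\cdot X_0)$. Each regular node satisfies
$$
1+N(W\cdot x_{0i})/\zeta\le\{1+N(x_i)/\zeta\}(1+4\log n).
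$$
Hence $H(W\cdot X_0)\le H(X)+C\eta$. ∎

The next lemma transfers statements about $\mathcal G$ to forecasts.

**Lemma S.5.** *(a) Let $\mathcal P$ be a set of pairs, and let $\theta_{ij}\in[0,1]$. If $\sum_{\mathcal P}(\tilde x_i^\top\tilde x_j-\theta_{ij})^2=o(n^2)$ uniformly on $\mathcal G$, then $\sum_{\mathcal P}(\hat p_{ij}-\theta_{ij})^2=o(n^2)$.*

*(b) All but $o(n)$ nodes $i$ are typical, in the following sense. With posterior probability $1-o(1)$, we have $X\in\mathcal G$, node $i$ is regular, and $N(x_i)^2/(2D)\le\sigma_i^2\le2N(x_i)^2/D$.*

*Proof.* (a) By (S.4), $\Pi(\ell>s\mid Y)\le e^{Cnm\log n}h(s)/h(\ell_0)$. For $s\ge8n^2m$ and either choice of $h$, this is at most $(8n^2m/s)^5$. Since $\|X\|_F^2\le\ell(X)+nm$, it follows that $\mathbb E(\|X\|_F^8\mid Y)\le n^C$. The sum in the hypothesis is always at most $C(\|X\|_F^4+n^2)$. By Cauchy–Schwarz, its posterior integral over $\mathcal G^c$ is $o(1)$. Jensen's inequality gives the claim.

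(b) Given $X$, the variable $U=N(x_i)^2/(2\sigma_i^2)$ has the $\mathrm{Gamma}\{(D-1)/2,1\}$ density reweighted by $\{1+N(x_i)^2/(2U)\}^{-1}$. This weight is at most one. For a regular node, $N(x_i)\le8\sqrt m$, so the weight is bounded below on $U\ge D/4$. As $D\to\infty$, we get $D/4\le U\le D$ with conditional probability $1-o(1)$. The posterior probability of failure, averaged over the nodes, is therefore $o(1)$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** Put $L=\log(a/\zeta)$. The bound on $m$ gives $L\ge3\alpha\log n-1$, so $\eta=o(L)$. We first determine the frame for either value of $r$.

Consider the frame that equals the identity before time $m$ and $J=\operatorname{diag}(1,-1)$ at time $m$. It gives roughness $1/2$ to minority nodes and zero to all others. Hence
$$
H_*\le\alpha\log(1+\sqrt n)\le L/6+O(1).
$$
The frame $W$ of any $X\in\mathcal G$ thus satisfies $H(W\cdot X_0)\le L/6+o(L)$.

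More than half of the nodes are axis nodes. If $T>a/2$, they alone would contribute at least $L/2-O(1)$. So $T\le a/2$. If $W$ did not flip at $m$, or flipped at some $t$ with $3\le t<m$, then Lemma S.3(a) would give each moving node roughness at least $a$. These nodes would contribute at least $L/3-O(1)$, which is also impossible. Therefore
$$
T\le a/2,\qquad W\text{ flips at }m,\qquad W\text{ flips at most twice}. \tag{S.6}
$$

Now take $r=2$, and let $\tilde v=2W_mv-W_{m-1}v$. Lemma S.3(b) gives $\|\tilde v\|^2=13/16+o(1)$. Also, $\sum_{i\in\mathcal M}\|\tilde x_i-\tilde v\|^2\le9\rho(X)^2=o(n)$. By Lemma S.5(a),
$$
\sum_{i\ne j\in\mathcal M}(\hat p_{ij}-13/16)^2=o(n^2).
$$
This proves the claims about the point forecasts and the MSE.

A regular minority node has $\tilde x_i=\tilde v+o(1)$ and, by Lemma S.3(c), $N(x_i)\le C$. For typical $i,j\in\mathcal M$, Lemma S.5(b) thus gives $\sigma_i,\sigma_j\le Cm^{-1/2}=o(1)$ with posterior probability $1-o(1)$. The predictive law of $x_{i,m+1}^\top x_{j,m+1}$ therefore concentrates at $13/16$, and both endpoints of $I_{ij}$ converge to that value. ∎

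**Proof of Theorem 2.** We have $\|X_m-X_{0m}W_m^\top\|_F=o(\sqrt n)$ on $\mathcal G$, and $|p_{ij,m+1}-p_{ij,m}|\le2\delta=o(1)$. By Lemma S.5(a), it suffices to show that $\sum_i\|\tilde x_i-x_{im}\|^2=o(n)$ on $\mathcal G$. This sum is zero for $r=1$. For $r=2$, comparing the last increment with the average increment gives
$$
\|\tilde x_i-x_{im}\|=\|\Delta x_{im}\|\le\frac{\|x_{im}-x_{i1}\|}{m-1}+\sqrt m\,N(x_i). \tag{S.7}
$$

(a) Here $H_*\le H(X_0)\le\log(1+2\delta\sqrt n)=o(\log n)$, so $H(X)=o(\log n)$ on $\mathcal G$. All but $o(n)$ nodes are therefore regular with $N(x_i)\le\zeta n^{1/8}$. For these nodes, (S.7) is at most $C/m+n^{-1/8}=o(1)$. The remaining nodes contribute at most $o(n)+C\rho(X)^2=o(n)$ to $\sum_i\|\Delta x_{im}\|^2$.

(b) Define $\mathcal G$ using $\bar H$. By the common-scale part of Lemma S.4, the proofs of $\Pi(\mathcal G^c\mid Y)\le2e^{-nm}$ and of Lemma S.5(a) apply unchanged. On $\mathcal G$,
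$$
\bar N(X)\le\zeta(1+2\delta\sqrt n)e^{C\eta}\le\sqrt m\,n^{-\gamma+o(1)}.
$$
By (S.7), $\sum_i\|\Delta x_{im}\|^2\le Cn/m^2+2nm\bar N(X)^2=o(n)$. ∎

**Proof of Theorem 3.** We use the following consequence of Håstad (2001). For CNF formulas in which each clause involves exactly three distinct variables, it is NP-hard to distinguish satisfiable formulas (*yes-instances*) from those in which no assignment satisfies more than $9/10$ of the clauses (*no-instances*).

*Step 1: the network.* Fix an integer $M\ge40$ with $2/M<\epsilon$ and $3/(2M)<1/2-\gamma$. Given a formula with $k$ clauses, let $B$ be the least perfect square exceeding $3k$. Index the variables by integers below $B$. Set
$$
n=B^M,\qquad m=2B^2,\qquad a=B^{(3-M)/2},\qquad \alpha=\frac{19}{420(M-2)}\le\frac1{840},\qquad L=\tfrac12\log B .
$$
Then $a/\zeta=\sqrt{B/2}$, $\eta=o(L)$, and
$$
\log(a/\zeta)=L+O(1),\qquad \alpha\log(1/\zeta)=\tfrac{19}{420}L+O(1).
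$$

For $1\le j\le B$, let $t_j=2jB$, so that $t_B=m$. Define the tent functions
$$
\phi_j(t)=\max\Big\{0,\ 1-\frac{\operatorname{dist}(t,\{t_j-1,t_j\})}{B-1}\Big\}.
$$
They have disjoint supports, and $\|\Delta\phi_j\|^2\le4/B$.

A *type* consists of a clause, with variable set $K$, and one of its seven satisfying assignments $\tau\in\{0,1\}^K$. Extend $\tau$ by $\tau_B=1$. Each of the $7k$ types receives $\lfloor n/(21k)\rfloor$ *clause nodes* with trajectory $x[y]$, where
$$
y_t=a\sum_{j\in K\cup\{B\}}\phi_j(t)\,(-1)^{\tau_j\mathbf 1\{t\ge t_j\}}\quad(t\le m),\qquad y_{m+1}=y_m .
$$
Add a minority $\mathcal M$ of $\lfloor\alpha n\rfloor$ nodes with $y\equiv1/4$. The remaining nodes, more than half of the total, have $y\equiv0$.

For large $B$, we have $\log n\le m\le\min(n^\epsilon,n^{1/4})$ and $2a\le n^{-\gamma}$. Thus $X_0\in\Theta(\kappa,n^{-\gamma})$, with $\kappa$ depending only on $M$. Rounding the group sizes changes the values of $H$ below by $o(1)$. The edge probabilities are rational, so $Y$ can be generated in polynomial time with negligible total variation error.

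*Step 2: upper bounds on $H_*$.* In the identity frame, clause nodes have roughness at most $Ca$ and all other nodes are static. Hence, for every formula,
$$
H_*\le\tfrac{140}{420}L+O(1). \tag{S.8}
$$

Suppose $\tau^*$ satisfies the formula. Set $\tau_B^*=1$ and set unused coordinates to zero. Take $W_t=J^{e(t)}$, where $e(t)=\sum_{j:t_j\le t}\tau_j^*$. In this frame, the roughnesses are as follows.

- For each clause, exactly one type agrees with $\tau^*$. For that type, $\varepsilon_ty_t$ has constant sign on each tent, so its roughness is at most $8a/\sqrt B\le C\zeta$.
- The other six types have at most four jumps, so their roughness is at most $Ca$.
- Minority nodes have at most $B$ jumps, so their roughness is at most $C\sqrt B$.
- Axis nodes are static.

For a yes-instance, therefore,
$$
H_*\le\Big(\frac{120}{420}+\frac{19}{420}+\alpha\Big)L+O(1)\le\frac{139.5}{420}L+O(1). \tag{S.9}
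$$

*Step 3: the frame of a posterior draw.* Let $W$ be the frame of $X\in\mathcal G$. By (S.8) and Proposition 1, $H(W\cdot X_0)\le L/3+o(L)$. As in the proof of Theorem 1, the axis nodes force $T\le a/2$.

Let $\hat\tau_j$ indicate whether $W$ flips at $t_j$, and put $V=N(W\cdot x[1/4])$. By Lemma S.3(a), every type that disagrees with $\hat\tau$ somewhere on $K\cup\{B\}$ has roughness at least $a$. If $W$ does not flip at $m$, then every type disagrees, so
$$
H(W\cdot X_0)\ge\tfrac{140}{420}L+\alpha\log(1+V/\zeta)-O(1). \tag{S.10}
$$
If $W$ flips at $m$, then $V\ge1/4$ by Lemma S.3(a). The number of agreeing types is then the number of clauses satisfied by $\hat\tau$. For a no-instance this is at most $9k/10$, so
$$
H(W\cdot X_0)\ge\frac13\Big(1-\frac9{70}\Big)L+\frac{19}{420}L-O(1)=\frac{141}{420}L-O(1). \tag{S.11}
$$
Comparing (S.8)–(S.11) with Proposition 1 gives the following for every $X\in\mathcal G$.

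- For a yes-instance, $W$ flips at $m$ and $V\ge1/4$.
- For a no-instance, $W$ does not flip at $m$ and $V\le\zeta n^{o(1)}$.

*Step 4: reading off the answer.* Take $c=\alpha^2/25$.

For task (a), $\|X'-W\cdot X_0\|_F\le\rho(X)+1=o(\sqrt n)$. By Lemma S.2, $\omega(X')=-1$ exactly for yes-instances.

For task (b), use Lemmas S.3(b) and S.5(a) as in the proof of Theorem 1. The average of $\hat p_{ij}$ over minority pairs is $13/16+o(1)$ for yes-instances and $5/16+o(1)$ for no-instances. The average of $p'_{ij}$ differs from it by at most $\sqrt c/\alpha+o(1)=1/5+o(1)$. Comparing that average with $9/16$ decides the instance.

For task (c), let $i,j\in\mathcal M$ be typical. For a no-instance, with posterior probability $1-o(1)$,
$$
x_{im}^\top x_{jm}=5/16+O(\zeta\log n),\qquad \sigma_i,\sigma_j\le\zeta n^{o(1)} .
$$
Hence $|I_{ij}|\le\zeta n^{o(1)}\le n^{-19/40+o(1)}$.

For a yes-instance, with posterior probability $1-o(1)$, we have $N(x_i)\ge1/5$, $\sigma_i\ge m^{-1/2}/10$, and $\|x_{jm}\|\ge1/2$. The conditional density of $x_{jm}+\sigma_jw_j$ on the disc of radius $1/4$ about the origin is then bounded uniformly in $\sigma_j$. So there is $c'>0$ such that $\sigma_i\|x_{j,m+1}\|\ge c'm^{-1/2}$ with predictive probability at least $0.99-o(1)$. Given everything except $w_i$, the inner product $x_{i,m+1}^\top x_{j,m+1}$ is Gaussian with standard deviation $\sigma_i\|x_{j,m+1}\|$. Any interval of length $c'm^{-1/2}$ thus has predictive mass at most $0.41+o(1)$. Hence $|I_{ij}|\ge c'm^{-1/2}\ge n^{-1/40-o(1)}$.

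The median reported length over minority pairs is therefore at least $n^{-9/40-o(1)}$ for yes-instances and at most $n^{-11/40+o(1)}$ for no-instances. Comparing it with $n^{-1/4}$ decides the instance.

In each case, the decision takes polynomial time and is correct with probability at least $3/4-o(1)$. Formulas of bounded size can be decided directly. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## B Proof of Theorem 4

By (S.6) and Lemma S.2, $\omega(X)=-1$ on $\mathcal G$. This proves the bound on the posterior probability. For the sampler we use a standard bottleneck argument, after showing that two sweeps produce a sufficiently warm start.

Let $\mu$ be the augmented posterior of $(X,\sigma^2,\nu,\lambda)$. Its prior has $\sigma_i^2\mid\nu_i\sim\text{Inverse-Gamma}(1/2,1/\nu_i)$ and $\nu_i\sim\text{Inverse-Gamma}(1/2,1)$. The scalar updates can be written as
$$
\sigma_i^2=\frac{N(x_i)^2/2+1/\nu_i}{\Gamma_i},\qquad \nu_i=\frac{1+1/\sigma_i^2}{\Gamma_i'},\qquad \lambda=\frac{\Gamma''}{b_\lambda+\ell(X)/4},
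$$
where $\Gamma_i,\Gamma_i',\Gamma''$ are independent unit-rate gamma variables with shapes $(D+1)/2$, $1$ and $A$.

### B.1 The First Two Sweeps

The full conditional of a trajectory is Gaussian, with density proportional to $e^{-\Phi}$, where
$$
\Phi(X)=\frac{\lambda\ell(X)}4+\sum_i\frac{N(x_i)^2}{2\sigma_i^2}+\sum_i\sum_{t\le r}\frac{\|x_{it}\|^2}{2\sigma_0^2}.
$$
After one update, $\Phi$ equals its minimum over that trajectory plus an independent $\chi^2_{2m}/2$ variable. Suppose a sweep starts from a state with
$$
\ell(X)\le\ell_0+Cnm,\qquad \lambda\ge c,\qquad \sum_iN(x_i)^2/\sigma_i^2\le Cnm. \tag{S.12}
$$
Lemma S.1 gives $\|X\|_F^2\le Cnm$, so the last two terms of $\Phi$ start at $O(nm)$. They are always nonnegative, and the $n$ chi-squared variables sum to $O(nm)$ with probability $1-o(1)$. On that event, $\ell\le\ell_0+C'nm$ throughout the sweep.

The initial state satisfies (S.12). Indeed, write $\ell_q$ for the loss with exponent $q$. The ASE minimizes $\ell_4$, while $\ell_2\le\ell_4+nm$ and $\ell_4(X_0)\le\ell_2(X_0)$. This gives the first condition. The second holds because the edges are binary. The third follows from $N(x_i)\le2\|\Delta x_i\|$.

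In the first sweep, with probability $1-o(1)$,
$$
\sum_i\Gamma_i\le Cnm,\qquad \max_i\Gamma_i\le n,\qquad n^{-2}\le\Gamma_i'\le2\log n\ \text{ for all }i,\qquad A/2\le\Gamma''\le2A .
$$
Because $\nu_i=1$ initially, the resulting state satisfies (S.12), with new constants, and also
$$
\sigma_i^2\ge1/n,\qquad (2\log n)^{-1}\le\nu_i\le n^4,\qquad \lambda\le C. \tag{S.13}
$$
Hence, with probability $1-o(1)$, we have $\ell\le\ell_0+Cnm$ throughout both sweeps.

### B.2 A Density Bound

Condition on a state after the first sweep that satisfies (S.12) and (S.13), and write $\nu'$ for its auxiliary variables. Let $\psi(X)$ be the density of the positions after the second sweep. Restrict to the event that $\ell\le\ell_0+Cnm$ throughout that sweep, which is determined by the new $X$. On this event, $\psi$ is a product of $n$ Gaussian densities in dimension $2m$ whose precision matrices have norm at most $n^C$. Thus $\psi(X)\le e^{Cnm\log n}$.

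Using $\mu$ also for its marginal and conditional densities, the state after the second sweep has density relative to $\mu$ equal to
$$
\frac{\psi(X)}{\mu(X)}\prod_i\frac{\mu(\sigma_i^2\mid X,\nu_i')}{\mu(\sigma_i^2\mid X)}
=\frac{\psi(X)\prod_i\mu(\nu_i'\mid\sigma_i^2)}{\mu(X,\nu')} .
$$
An inverse-gamma density with shape one is at most $1/\nu$ at the point $\nu$, so $\mu(\nu_i'\mid\sigma_i^2)\le2\log n$.

By Lemma S.1, $\mu(X,\nu')$ is at least $e^{-Cnm}$ times the prior density of $(X,\nu')$. That prior density is at least $e^{-Cnm\log n}$. To see this, restrict each $\sigma_i^2$ to $[n,2n]$ in its defining integral, and use (S.13) and $\|X\|_F^2\le Cnm$.

Therefore, after discarding an event of probability $o(1)$, the law of the state after two sweeps is at most $e^{Cnm\log n}\mu$.

### B.3 The Bottleneck

Every full-conditional update preserves $\mu$, so this domination holds after every later update. By Lemma S.1, there is $c_1\in(0,1)$ such that $\ell(X)\le\ell_0+c_1n^2$ implies $\rho(X)\le c_0\sqrt n$. Outside the discarded event, (S.5) bounds the probability that a given update produces $\ell>\ell_0+c_1n^2$ by
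$$
\exp(-cc_1n^2+Cnm\log n)\le e^{-2c_2n^2}
$$
for some $c_2>0$. A union bound shows that, with probability $1-o(1)$, we have $\rho(X)\le c_0\sqrt n$ at every update in the first $e^{c_2n^2}$ sweeps.

In this region, every position has norm at most $1+c_0\sqrt n$. Updating one node thus changes $X_m^\top X_{m-1}$ by at most $2(1+c_0\sqrt n)^2<\kappa^2n/2$ in spectral norm. By Lemma S.2, the sign of its determinant cannot change. Procrustes alignment makes the initial matrix $X_m^\top X_{m-1}$ positive semidefinite, and Lemma S.2 shows that it is nonsingular. Hence $\omega(X)=1$ initially and throughout these sweeps. ∎
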